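\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={7in, 8in}]{geometry}
\usepackage{cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\osig}{\overline{\sigma}}
\newcommand{\orho}{\overline{\rho}}
\newcommand{\urho}{\underline{\rho}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Proof of the Optimal Order of Replication for Testing a Lipschitz Bound under a Uniform Design in Two or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Lipschitz Testing Overview}

A stochastic simulation run at a covariate $x\in\X$ returns replications $Y_j(x)\sim N(\mu(x),\sigma^2(x))$, where $\mu$ and $\sigma$ are unknown. Plausible screening \cite{eckman} uses a Lipschitz bound $\lambda$ on $\mu$ to judge covariates that were never simulated. Such a bound is seldom available in advance, so it has to be checked against data.

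Suppose that $n$ replications are generated at each of $k$ covariates $X_1,\ldots,X_k$ drawn from a distribution $\pi$. Write $\hat\mu_i$ and $\hat\sigma_i$ for the sample means and standard deviations, and $M_\lambda$ for the set of functions with Lipschitz constant at most $\lambda$. The discrepancy test rejects $\lambda$ when
\begin{equation}\label{eq:disc}
\inf_{\phi\in M_\lambda}\sum_{i=1}^k\frac{\sqrt n\,|\phi(X_i)-\hat\mu_i|}{\hat\sigma_i}>D_\alpha,
\end{equation}
where $D_\alpha$ is the $1-\alpha$ quantile of a sum of $k$ independent $|t_{n-1}|$ variables. Inverting the test gives a lower confidence bound for the Lipschitz constant $\lambda^\star$ of $\mu$ \cite{kan,keslin}. Keslin \cite{keslin} studies its power as $k\to\infty$, with bounded and with growing $n$, against a fixed $\mu$ for which
$$\Delta_\lambda(\mu)=\inf_{\phi\in M_\lambda}\int_\X|\mu-\phi|\,d\pi$$
is positive. That analysis does not say how small a distance can be detected, or how a budget $B=kn$ should be divided between covariates and replications. It also leaves open what can replace an upper confidence bound for $\lambda^\star$, which a narrow spike makes impossible (see Donoho \cite{donoho} for this phenomenon).

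This document answers these questions when $\pi$ is uniform on $[0,1]^d$ and $|\mu|$ and $\sigma$ have known bounds. No smoothness or continuity is assumed. For every $k$ and $n$, we find the smallest distance that any test can detect, up to a factor $(\log\log k)^5$. For $d\ge2$, we find the best allocation up to constants:
$$k\asymp B^{d/(d+4)},\qquad n\asymp B^{4/(d+4)},\qquad\text{detectable distance}\asymp B^{-2/(d+4)}.$$
This distance is polynomially smaller than the classical rate $B^{-1/(d+2)}$ for estimating a Lipschitz function \cite{stone}. It cannot be reached with bounded $n$, and the test \eqref{eq:disc} cannot reach it with any allocation.

The gain comes from a birthday effect. Two covariates about $\rho$ apart, each measured to accuracy $\rho$, can witness a violation of size $\rho$. A random design contains such a close pair once $k$ is of order $\rho^{-d/2}$, whereas covering $\X$ takes $\rho^{-d}$ covariates. The main task is to show that every bounded function far from $M_\lambda$ supplies enough witnesses, including functions whose violations involve only distant covariates.

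The closest statistical result is that of Juditsky and Nemirovski \cite{jn}. For a H\"older signal in white noise on $[0,1]$, they show that testing positivity, monotonicity or convexity is as hard as estimating the signal, up to logarithms. For the Lipschitz hypothesis, our results locate the amount of replication at which this equivalence breaks down. Related Gaussian testing problems are treated in \cite{bcg,kania}. Lipschitz property testers \cite{jha,cs,bry} use exact values at points of their own choosing. Huang et al.\ \cite{huang} estimate $\lambda^\star$ itself under a bound on second derivatives.

Several of our tools are borrowed. The moment-matching priors come from \cite{jn} (see also \cite{bcg}). Unbiased estimation of a polynomial surrogate follows \cite{lns,cailow}, and the complex-variable device that removes the unknown variance follows Stefanski et al.\ \cite{stefanski}. The use of intermediate points and of birthday collisions comes from monotonicity testing \cite{ergun,fischer}. Lemma~\ref{lem:scarce} is a quantitative form of the fact that transport rays do not cross (see, e.g., \cite{cfm}).

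\section{Lipschitz Testing Results}

All results are proved under the following assumptions.

1. Distribution: Given the design, the replications are independent and $Y_j(x)\sim N(\mu(x),\sigma^2(x))$.

2. Bounded Variances: $\sigma$ is an unknown Borel function with $0<\sigma\le\osig$, and $\osig$ is known.

3. Bounded Mean: $\mu$ is an unknown Borel function with $|\mu|\le u$, and $u$ is known.

4. Replication Count: Every design covariate receives the same number $n\ge4$ of replications.

5. Covariate Space: $\X=[0,1]^d$ with the Euclidean distance.

6. Design Distribution: $X_1,\ldots,X_k$ are independent draws from the uniform distribution $\pi$.

Fix $\lambda>0$ and $\alpha\in(0,1/2)$. Let $\rho^\star(k,n)$ be the infimum of the $\rho$ for which there is a (possibly randomized) test with two properties. It rejects with probability at most $\alpha$ whenever $\mu\in M_\lambda$, and with probability at least $1-\alpha$ whenever $\Delta_\lambda(\mu)\ge\rho$. The letters $c$ and $C$ denote positive constants that depend only on $d,\lambda,u,\osig,\alpha$ and may change from line to line.

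Define
$$\nu=kn^{-d/2},\qquad L=3+\log(1+k\nu),\qquad \ell=\max\{1,\log(eL/\nu)\}.$$
Thus $\nu$ is the expected number of design covariates in a cube of side $n^{-1/2}$. Call the design \emph{dense} if $\nu\ge L$ and \emph{sparse} otherwise. Set
$$h=\begin{cases}\big(L/(kn)\big)^{1/(d+2)}&\text{if dense,}\\ \sqrt{\min(L,\ell)/n}&\text{if sparse,}\end{cases}\qquad\quad \rho_0=k^{-2/d}+k^{-1}+k^{-1/4}n^{-1/2},$$
$$\urho(k,n)=\frac{h}{L^2}+\rho_0,\qquad\orho(k,n)=\frac{h(\log L)^5}{L^2}+\rho_0.$$

\begin{theorem}\label{thm:main}
Under Assumptions 1--6, for all $d\ge1$, $k\ge1$ and $n\ge4$,
$$c\,\urho(k,n)\le\rho^\star(k,n)\le C\,\orho(k,n).$$
\end{theorem}

We do not remove the factor $(\log L)^5$ between the two sides. It is $O((\log\log k)^5)$, and it is bounded when $n\ge ck^{4/d}$. Up to this factor, for $d\ge3$ and fixed $\epsilon>0$, the theorem contains three main regimes:
\begin{center}
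\begin{tabular}{ll}
Replications & Order of $\rho^\star(k,n)$\\ \hline
$n\le(k/(3\log k))^{2/d}$ & $(kn)^{-1/(d+2)}(\log k)^{-2+1/(d+2)}$\\
$k^{(2+\epsilon)/d}\le n\le k^{(4-\epsilon)/d}$ & $n^{-1/2}(\log k)^{-3/2}$\\
$n\ge k^{4/d}$ & $k^{-2/d}$
\end{tabular}
\end{center}

\begin{corollary}\label{cor:budget}
Optimal Allocation: Let $d\ge2$ and $B\ge4$. Then
$$cB^{-2/(d+4)}\le\min_{kn\le B}\rho^\star(k,n)\le CB^{-2/(d+4)}.$$
As $B\to\infty$, allocations with $kn\le B$ attain this order if and only if $k\asymp B^{d/(d+4)}$ and $n\asymp B^{4/(d+4)}$.
\end{corollary}

\begin{corollary}\label{cor:disc}
The Discrepancy Test: For every allocation with $kn\le B$, there are $\mu$ and $\sigma$ with $\Delta_\lambda(\mu)\ge cB^{-1/(d+2)}(\log B)^{-2}$ against which \eqref{eq:disc} has power less than $1-\alpha$.
\end{corollary}

The last result gives a precise sense in which the Lipschitz constant can be bounded from above. Above a floor chosen by the user, one statistic is both a lower bound for $\lambda^\star$ and an upper bound for the Lipschitz constant of a function close to $\mu$. The value $\lambda^\star=\infty$ is allowed.

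\begin{corollary}\label{cor:conf}
A Two-Sided Confidence Statement: Fix a floor $\lambda>0$ and let $k\ge16$. There is a statistic $\hat\lambda\ge\lambda$ such that, for all $\mu$ and $\sigma$ satisfying the assumptions,
\begin{equation}\label{eq:conf}
\Prob\left(\hat\lambda\le\max(\lambda^\star,\lambda)\ \text{ and }\ \Delta_{\hat\lambda}(\mu)\le\hat\lambda\rho\right)\ge1-\alpha
\end{equation}
with $\rho=C(\log\log k)^C\,\urho(k,n)$. No statistic $\hat\lambda\ge\lambda$ has this property with $\rho<c\,\urho(k,n)$.
\end{corollary}

These statements concern distance in $L^1(\pi)$. They give no guarantee at an individual unsimulated covariate.

\section{Upper Bound Proofs}

After dividing the replications by $\lambda$, we may assume $\lambda=1$, and we do so for the rest of the document. Write $\Delta=\Delta_1$ and
$$v_g(x,y)=g(x)-g(y)-|x-y|.$$
A \emph{dyadic} number is one of $1,1/2,1/4,\ldots$.

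The proof is a series of lemmas. The first two are geometric. A function far from $M_1$ has many violating pairs, a function in $M_1$ has few nearly tight pairs, and the two counts have the same exponents. We then build three checks. Two of them reduce the problem to a comparison of pairs of cells, and the third makes that comparison at every scale.

\begin{lemma}\label{lem:abundant}
Violations Are Abundant: Let $g$ be Borel with $|g|\le u$. For dyadic $t\le r$, define
\begin{align*}
\Gamma_{t,r}(x)&=\{z\in\X:|z-x|\le2\sqrt d\,r,\ |g(x)-g(z)|\ge|x-z|+t\},\\
\mathcal B_{t,r}&=\{x\in\X:\pi(\Gamma_{t,r}(x))\ge c_1r^{(d+1)/2}t^{(d-1)/2}\}.
\end{align*}
If $c_1=c_1(d)$ is small enough and $C_1=\max(8,2u)$, then for every dyadic $t_0$,
$$\Delta(g)\le C_1\Big(t_0+\sum_{t_0\le t\le r\le1}t\,\pi(\mathcal B_{t,r})\Big).$$
\end{lemma}
\begin{proof}
Suppose $v_g(x,y)\ge4t_0$. Let $t$ be the largest dyadic number with $4t\le v_g(x,y)$, so that $v_g(x,y)\le C_1t$. Put $D=|x-y|$, and let $r$ be the smallest dyadic number in $[t,1]$ with $D\le\sqrt d\,r$. Consider
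$$\mathcal E=\{z\in\X:|x-z|+|z-y|\le D+2t\}.$$
Every $z\in\mathcal E$ is within $D+t\le2\sqrt d\,r$ of both $x$ and $y$, and satisfies $v_g(x,z)+v_g(z,y)\ge2t$. Therefore $\mathcal E\subset\Gamma_{t,r}(x)\cup\Gamma_{t,r}(y)$.

A ball of radius $s\le\sqrt d$ centered in $\X$ has $\pi$-measure at least $(s/\sqrt d)^d$. If $r=t$, the ball of radius $t$ about $x$ gives $\pi(\mathcal E)\ge ct^d$. If $r>t$, then $D>r/2\ge t$. In that case put $s=\sqrt{Dt}/6$. A point $z$ within $s$ of the middle third of the segment $[x,y]$ satisfies
$$|x-z|+|z-y|\le D+6s^2/D\le D+2t.$$
At least $D/(6s)$ disjoint open balls of radius $s$ can be centered on that middle third, so $\pi(\mathcal E)\ge cDs^{d-1}$. In both cases $\pi(\mathcal E)\ge2c_1r^{(d+1)/2}t^{(d-1)/2}$. Thus $x$ or $y$ lies in $\mathcal B_{t,r}$.

Let $G=C_1(t_0+\sum t\,1_{\mathcal B_{t,r}})$. We have shown that $v_g(x,y)\le G(x)+G(y)$ for all $x,y$. Hence
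$$\phi(x)=\inf_y\{g(y)+G(y)+|x-y|\}$$
belongs to $M_1$ and satisfies $|\phi-g|\le G$. Integrating completes the proof.
\end{proof}

\begin{lemma}\label{lem:scarce}
Nearly Tight Pairs Are Scarce: If $\phi\in M_1$ and $R,s>0$, then
$$(\pi\otimes\pi)\{(x,y):|x-y|\le R,\ v_\phi(x,y)\ge-s\}\le CR^{(d+1)/2}s^{(d-1)/2}.$$
\end{lemma}
\begin{proof}
Describe a pair by its midpoint and its difference $z=x-y$. This change of variables preserves volume. Fix the midpoint. The admissible differences form a compact set. Let $z_0=x_0-y_0$ be a longest one, which we may assume is nonzero, and put $\omega=z_0/|z_0|$. For any admissible $z$,
$$|z|+|z_0|-2s\le\phi(x)-\phi(y_0)+\phi(x_0)-\phi(y)\le|x-y_0|+|x_0-y|=|z+z_0|.$$
Therefore
$$2|z_0|(|z|-z\cdot\omega)=(|z|+|z_0|)^2-|z+z_0|^2\le8s|z_0|.$$
It follows that $|z|^2-(z\cdot\omega)^2\le8sR$. So $z$ lies in a cylinder of length $2R$ and radius $\sqrt{8sR}$. Integrate over the midpoint.
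\end{proof}

We now set up the test. Since $\rho^\star\le u$ and $\orho\ge1/k$, we may assume that $k$ is large. Then $L\le3\log k$ and $\orho\le k^{-c}$. The definitions also give, for every $k$,
\begin{equation}\label{eq:h}
nh^2\le1\ \text{ and }\ kh^d=\frac{L}{nh^2}\ge L\ge\log k\quad\text{(dense)},\qquad 1\le nh^2\le L\quad\text{(sparse)}.
\end{equation}
If $d=1$ and the design is sparse, keep only $n'=\lfloor(k/(3\log k))^2\rfloor\le n$ replications per covariate. The resulting design is dense and has $\orho(k,n')\le C/k\le C\orho(k,n)$. We may therefore assume $d\ge2$ in the sparse case.

Let $\delta=1/\lfloor1/\orho\rfloor$, so that $\orho\le\delta\le2\orho$ and $\delta\le e^{-cL}$. Divide $\X$ into $N=\delta^{-d}$ cubic cells of side $\delta$, and name each cell by its center. Reserve half of the design for Lemma~\ref{lem:pilot}. From the other half, use a Poisson number of covariates with mean $k/4$. That half is insufficient with probability at most $e^{-ck}$, which we absorb into the error probabilities. The cell counts may then be treated as independent Poisson variables with mean $\kappa=k\delta^d/4$.

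For a small constant $c_0$, define
$$J=\max\{1,\lfloor\kappa\rfloor\}\quad\text{(dense)},\qquad J=\max\Big\{1,\Big\lfloor\frac{c_0L}{\ell+\log L}\Big\rfloor\Big\}\quad\text{(sparse)}.$$
A cell is \emph{full} if it contains at least $J$ covariates. Only the first $J$ covariates of each full cell are used. Let $q$ be the probability that a cell is full, and let $\tau=(nJ)^{-1/2}$.

\begin{lemma}\label{lem:par}
If $c_0$ is small enough, then:

(i) $ce^{cL}\le Nq^2\le Ce^{2L}$;

(ii) $Nq\delta\ge c$;

(iii) $\tau\sqrt L\le CL^dh$ in the dense case, and $\tau\sqrt L\le Ch\sqrt{\log L}$ in the sparse case;

(iv) if $J\ge2$, then $n\delta^2\sqrt{NqJ}\ge c$.
\end{lemma}
\begin{proof}
Since $q\le\kappa$, we always have $Nq^2\le k^2\delta^d$. If $J=1$ or the design is dense, then $q\ge c\min(1,\kappa)$, because a Poisson variable with integer mean has that mean as its median. In these cases $Nq\ge c\min(N,k)\ge c/\delta$, which is (ii).

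Suppose the design is dense. From $\delta\ge hL^{-2}$ and \eqref{eq:h}, $\kappa\ge kh^dL^{-2d}/4\ge L^{-2d}/4$. Thus $cNL^{-4d}\le Nq^2\le k^2\le e^{2L}$, which gives (i). Since $J\ge\kappa/2$, we have $\tau^2L\le8L^{2d}h^2$, which is (iii). If $J\ge2$, then $NqJ\ge ck$, and (iv) follows from $\delta\ge k^{-1/4}n^{-1/2}$.

Suppose the design is sparse. Then $L/J\le C\min(L,\ell+\log L)\le Cnh^2\log L$, which is (iii). Since $d\ge2$,
$$\max(k^{-2/d},n^{-1/2}L^{-2})\le\delta\le C(k^{-2/d}+n^{-1/2}).$$
Hence $ce^{L/2}\le k^2\delta^d\le Ce^L$. This gives the upper bound in (i). If $J=1$, it also gives the lower bound, because $Nq^2\ge c\min(N,k^2\delta^d)$. If $J\ge2$, then $\kappa\ge e^{-\ell}L^{-2d}$ and $J\le L$, so
$$q\ge\Big(\frac{e^{-\ell}L^{-2d}}{eJ}\Big)^J\ge e^{-Cc_0L}\ge\delta^{1/2}$$
for small $c_0$. Thus $Nq\ge Nq^2\ge1/\delta\ge e^{cL}$. This gives (i) and (ii), and it gives (iv) because $n\delta^2\ge L^{-4}$.
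\end{proof}

At each covariate, form three batches of $\lfloor n/3\rfloor$ replications, with means $W_i^0,W_i^1,W_i^2$. Put
$$Z_i=\frac{W_i^1+W_i^2}{2}+\sqrt{-1}\,\frac{W_i^1-W_i^2}{2}.$$
For a full cell $a$, let $\theta_a$, $\tilde\theta_a$ and $Z_a$ be the averages of $\mu(X_i)$, $W_i^0$ and $Z_i$ over its $J$ covariates. Given the design, the errors $\tilde\theta_a-\theta_a$ and $Z_a-\theta_a$ are independent centered Gaussians with variances at most $C\tau^2$. The complex errors are invariant under rotations of the plane. Any such Gaussian $\xi$ has $\E\xi^j=0$ for $j\ge1$. Therefore, whatever its variance,
\begin{equation}\label{eq:unbiased}
\E\,p(v+\xi)=p(v)\quad\text{for every polynomial }p.
\end{equation}

It is convenient to view the $\theta_a$ as values of one function. Choose a Borel function $f$ with $|f|\le u$ whose distribution on each cell is that of an average of $\mu$ at $J$ independent uniform points of the cell. If $J=1$, take $f=\mu$. On an enlarged probability space, $\theta_a=f(U_a)$ for every full cell. Here the $U_a$ are independent, uniform on their cells, and independent of which cells are full. The test does not use $f$ or the $U_a$.

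Below, $K$ is a large constant, and $c$ and $C$ do not depend on it. We call an event \emph{likely} if its probability exceeds $1-\epsilon$, uniformly in $n,\mu,\sigma$, once the constants of the test are suitably chosen and $K$ and then $k$ are large. Only a bounded number of such events are intersected, so $\epsilon$ can be fixed in terms of $\alpha$. For example, $Nq\to\infty$ by Lemma~\ref{lem:par}(ii), so it is likely that at most $2Nq$ cells are full.

\begin{lemma}\label{lem:osc}
A Check Within Cells: There is a check that likely passes if $\mu\in M_1$ and likely fails if $\Delta(\mu)\ge\Delta(f)+K\delta$.
\end{lemma}
\begin{proof}
If $J=1$, the check always passes. Otherwise, form $\lfloor J/2\rfloor$ disjoint pairs $(i,i')$ of covariates in each full cell. Let $P=Nq\lfloor J/2\rfloor$ and $G=P\delta^2$. It is likely that there are at most $2P$ pairs. By \eqref{eq:unbiased}, the statistic $S=\sum\operatorname{Re}\big((Z_i-Z_{i'})^2\big)$ has conditional mean
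$$Q=\sum(\mu(X_i)-\mu(X_{i'}))^2$$
given the design. Its conditional variance is at most $C(Q/n+P/n^2)$, which is at most $C(QG+G^2)$ by Lemma~\ref{lem:par}(iv). The check fails when $S>CG$. If $\mu\in M_1$, then $Q\le2dG$, so the check likely passes by Chebyshev's inequality.

Let $\bar\mu$ be the function equal on each cell to the mean of $\mu$ there. Since $f$ has the same cell means, Jensen's inequality gives
$$\Delta(\mu)\le\|\mu-\bar\mu\|_1+\Delta(f)+\sqrt d\,\delta.$$
In the second case of the lemma, therefore, $\|\mu-\bar\mu\|_1\ge K\delta/2$, and $\sum|\mu(X_i)-\mu(X_{i'})|$ has mean at least $KP\delta/2$. The cells contribute independent terms in $[0,uJ]$ to this sum. Its variance divided by its squared mean is thus at most $C/(KNq\delta)\le C/K$, so it likely exceeds half its mean. By Cauchy--Schwarz, $Q\ge K^2G/32$. Chebyshev's inequality shows that the check likely fails.
\end{proof}

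In the dense case, one cell is too noisy to identify the nearly tight pairs, so we use the reserved covariates. Divide $\X$ into equal cubes whose side is a large constant multiple of $h$, up to rounding. By \eqref{eq:h} and a Chernoff bound, it is likely that every cube contains at least $kh^d$ reserved covariates. There are at most $k\le e^L$ cubes, and the average of the replications in each has conditional standard deviation at most $\osig h/\sqrt L$. If $\mu\in M_1$, the piecewise constant function $\tilde\mu$ of these averages is therefore likely within $Ch$ of $\mu$ everywhere.

Let $\phi_0(x)$ be $\inf_y\{\tilde\mu(y)+|x-y|\}$ truncated to $[-u,u]$, with $\tilde\mu=0$ on empty cubes. Then $\phi_0\in M_1$ always. For a suitable $s=C(h+\delta)\ge\sqrt d\,\delta$,
\begin{equation}\label{eq:pilot}
\text{if }\mu\in M_1,\text{ it is likely that }|\theta_a-\phi_0(a)|\le s\text{ for every full cell }a.
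\end{equation}
In the dense case, let $g$ be $f$ truncated to the interval $[\phi_0-3s,\phi_0+3s]$. In the sparse case, let $g=f$. In both cases $|g|\le u$. Statements with a hypothesis on $g$ are made conditionally on the reserved data, so that $g$ is fixed.

\begin{lemma}\label{lem:pilot}
A Check of the Preliminary Fit: In the dense case, there is a check that likely passes if $\mu\in M_1$ and likely fails if $\|f-g\|_1\ge K\delta$.
\end{lemma}
\begin{proof}
Since $N\le e^{dL}$, we can choose $H=C\tau\sqrt L$ so that, likely, $|\tilde\theta_a-\theta_a|\le H$ for all full cells. By Lemma~\ref{lem:par}(iii), $H\le CL^{d+2}\delta$. Let $m=\lceil\sqrt L\,\rceil$. The check fails if $|\tilde\theta_a-\phi_0(a)|>s+H$ for some full cell, or if
$$S=\sum_{a\text{ full}}\operatorname{Re}\left[\Big(\frac{Z_a-\phi_0(a)}{s}\Big)^{2m}\right]>3Nq.$$
Suppose the first condition does not occur. Then $|\theta_a-\phi_0(a)|\le s+2H$ for all full cells. Condition on the design, the reserved data and the $\tilde\theta_a$. The variance of $S$ is at most $2NqL^{Cm}$. This is $o((Nq)^2)$, because $Nq\ge ce^{cL}$ and $L\ge\log k$. The mean of $S$ is $\sum((\theta_a-\phi_0(a))/s)^{2m}$. Under \eqref{eq:pilot}, the first condition does not occur and this mean is at most $2Nq$. So the check likely passes.

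Now suppose $\|f-g\|_1\ge K\delta$. The sum of $|f-g|(U_a)$ over full cells has independent terms in $[0,2u]$ and mean at least $KNq\delta\ge cK$. It is therefore likely at least $Nq\delta$. Unless the first condition occurs, each term is at most $2H$, so at least $cNqL^{-d-2}$ terms are positive. A positive term has $|\theta_a-\phi_0(a)|>2s$. The conditional mean of $S$ is thus at least $c4^mL^{-d-2}Nq\ge4Nq$, and the check likely fails.
\end{proof}

For dyadic $r\in[\delta,1]$, let $\mathcal P_r$ be the set of ordered pairs $(a,b)$ of distinct full cells with $|a-b|\le3\sqrt d\,r$. Define
$$L_r=L+\log(r/\delta),\qquad F_r=Nq^2(r/\delta)^{(d+1)/2}.$$
Then $\sum_rL_r^{-2}\le C$, and $F_r\ge Nq^2r/\delta\ge ce^{cL_r}$. In the dense case, $L_r\le2L$.

\begin{lemma}\label{lem:birthday}
A Birthday Bound: Suppose $\Delta(g)\ge K\delta$. There are dyadic $t,r$ with $cK\delta\le t\le r\le1$ for which the following event is likely: at least $cF_rL_r^{-3}\delta/t$ pairs $(a,b)\in\mathcal P_r$, and hence at least one, satisfy $v_g(U_a,U_b)\ge t$.
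\end{lemma}
\begin{proof}
Since $K\delta\le u\le C_1$, we may apply Lemma~\ref{lem:abundant} with a dyadic $t_0\in(K\delta/(4C_1),K\delta/(2C_1)]$. The weights $L_r^{-3}+t^{1/4}$ have a bounded sum over dyadic $\delta\le t\le r\le1$. So there are $t_0\le t\le r$ with
\begin{equation}\label{eq:beta}
\beta:=\pi(\mathcal B_{t,r})\ge cK\,\frac\delta t\,(L_r^{-3}+t^{1/4}).
\end{equation}
Put $w=c_1r^{(d+1)/2}t^{(d-1)/2}/2$. For large $K$, $w\ge\delta^d$. For each $x\in\mathcal B_{t,r}$, remove the cell of $x$ from $\Gamma_{t,r}(x)$, and cut the remainder along the first coordinate to obtain a set $\Gamma'(x)$ of measure exactly $w$.

Let $S$ count the ordered pairs of full cells with $U_a\in\mathcal B_{t,r}$ and $U_b\in\Gamma'(U_a)$. Then $\E S=(Nq)^2\beta w$. The function
$$\gamma(x)=w\,1_{\mathcal B_{t,r}}(x)+\pi\{y\in\mathcal B_{t,r}:x\in\Gamma'(y)\}$$
satisfies $\gamma\le Cr^d$ and $\int\gamma\,d\pi=2\beta w$. Terms of $S$ with no cell in common are independent, so $\operatorname{Var}S\le2\E S+(Nq)^3\int\gamma^2d\pi$. Therefore
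$$\frac{\operatorname{Var}S}{(\E S)^2}\le\frac{2}{\E S}+\frac{C}{Nq\beta\,t^{(d-1)/2}}.$$
We show that both denominators are at least $cK$. By \eqref{eq:beta},
\begin{equation}\label{eq:ES}
\E S\ge cKF_rL_r^{-3}(t/\delta)^{(d-3)/2}.
\end{equation}
For $d\ge2$, this is at least $cKNq^2(r/\delta)L_r^{-3}\ge cK$. For $d=1$ the design is dense, and it is at least $cKNq^2L^{-3}\ge cK$.

For $d\le2$, the term $t^{1/4}$ in \eqref{eq:beta} gives $Nq\beta t^{(d-1)/2}\ge cKNq\delta\ge cK$. For $d\ge3$, the other term gives
$$Nq\beta\,t^{(d-1)/2}\ge cKNq\,\delta^{(d-1)/2}L_r^{-3}=cK(Nq^2/\delta)^{1/2}L_r^{-3}\ge cK.$$
Thus it is likely that $S\ge\E S/2$. Each pair counted by $S$ lies in $\mathcal P_r$ and has $v_g\ge t$ in one of its two orders. This yields at least $S/2$ distinct pairs, and \eqref{eq:ES} completes the proof.
\end{proof}

\begin{lemma}\label{lem:pairs}
A Check Between Cells: There is a check that likely passes if $\mu\in M_1$ and likely fails if $\Delta(g)\ge K\delta$.
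\end{lemma}
\begin{proof}
\emph{The check.} Put $V_{ab}=\theta_a-\theta_b-|a-b|-\sqrt d\,\delta$. Define $\tilde V_{ab}$ and $\hat V_{ab}$ by replacing $\theta$ with $\tilde\theta$ and $Z$, respectively. By Lemma~\ref{lem:par}(i), $\E|\mathcal P_r|\le CNq^2(r/\delta)^d\le e^{CL_r}$. We can therefore choose $H_r=C\tau\sqrt{L_r}$ so that, likely,
\begin{equation}\label{eq:good}
|\tilde V_{ab}-V_{ab}|\le H_r\quad\text{for all }r\text{ and all }(a,b)\in\mathcal P_r.
\end{equation}
Let $\mathcal E_r$ consist of the pairs in $\mathcal P_r$ with $\tilde V_{ab}\ge-H_r$ and, in the dense case, also $v_{\phi_0}(a,b)\ge-8s$. Let $R_r=11s$ in the dense case and $R_r=2H_r+\delta$ in the sparse case. Lemma~\ref{lem:par}(iii) and the inequality $h\le\delta L^2/(\log L)^5$ give
\begin{equation}\label{eq:R}
\delta\le R_r\le\frac{C\delta L_r^2}{(\log L_r)^4},\qquad H_r\le CL_r^{d+2}\delta.
\end{equation}
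In the sparse case we used that $x^{3/2}/(\log x)^4$ is increasing on $[3,\infty)$ up to a constant factor.

Let $T_m$ be the Chebyshev polynomial of degree $m$. For constants $C_2\ge1$, $c_2\le1$ and $L_0$, define
$$\overline F_r=C_2L_r^{d+1}F_r,\qquad m_r=\Big\lfloor\frac{c_2L_r}{\log L_r}\Big\rfloor,\qquad p_r(v)=T_{m_r}\Big(1+\frac{2v}{R_r}\Big)^2,$$
$$S_r=\sum_{(a,b)\in\mathcal E_r}\operatorname{Re}p_r(\hat V_{ab}).$$
The polynomial $p_r$ is nonnegative on $\mathbb R$ and at most $1$ on $[-R_r,0]$. Since $\operatorname{arccosh}(1+2y)\ge\sqrt y$ on $[0,1]$,
\begin{equation}\label{eq:growth}
p_r(v)\ge\tfrac14\exp\big(2m_r\min\{1,\sqrt{v/R_r}\}\big)\quad\text{for }v\ge0.
\end{equation}
The check fails if, for some $r$, one of the following occurs:

(a) $\tilde V_{ab}>H_r$ for some $(a,b)\in\mathcal P_r$;

(b) $|\mathcal E_r|>\overline F_r$;

(c) $L_r\ge L_0$ and $S_r>2\overline F_r$.

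\emph{Concentration.} The expected number of full cells within $3\sqrt d\,r$ of a given cell is at most $y=Cq(r/\delta)^d$. The expected number of full cells with more than $j$ such neighbors is at most
$$Nq\,y^{j+1}/(j+1)!\le e^{CL_r}(ey/j)^j.$$
Take $j=\lceil e^2y+C'L_r\rceil$ with $C'$ large. Then it is likely that, for all $r$, each cell lies in at most $C(y+L_r)$ pairs of $\mathcal P_r$. Since $N\ge(r/\delta)^d$,
$$\frac{y}{F_r}=\frac{C(r/\delta)^{(d-1)/2}}{Nq}\le C(Nq^2r/\delta)^{-1/2}\le Ce^{-cL_r}.$$
So each cell lies in at most $CF_re^{-cL_r}$ pairs.

Condition on the design, the reserved data and the $\tilde\theta_a$. Suppose that this degree bound and \eqref{eq:good} hold, and that neither (a) nor (b) occurs. Then $|V_{ab}|\le2H_r$ on $\mathcal E_r$. For complex $z$, $|T_m(z)|\le(2|z|+1)^m$. By \eqref{eq:R} and the Gaussian moment bound, each term of $S_r$ has second moment at most
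$$\big(C(R_r+H_r+\tau\sqrt{m_r})/R_r\big)^{4m_r}\le L_r^{Cm_r}\le e^{Cc_2L_r},$$
where $C$ does not depend on $c_2$. Terms with no cell in common are independent. For small $c_2$, it follows that $\operatorname{Var}S_r\le C\overline F_r^2e^{-cL_r}$. Choose $L_0$ large. By \eqref{eq:unbiased} and Chebyshev's inequality, it is likely that (a) or (b) occurs or
\begin{equation}\label{eq:conc}
\Big|S_r-\sum_{(a,b)\in\mathcal E_r}p_r(V_{ab})\Big|\le\overline F_r\quad\text{for all }r\text{ with }L_r\ge L_0.
\end{equation}

\emph{The case $\mu\in M_1$.} Here $V_{ab}\le v_\mu(a,b)\le0$, so \eqref{eq:good} rules out (a). Every pair in $\mathcal E_r$ has $V_{ab}\ge-R_r$, by \eqref{eq:good} in the sparse case and by \eqref{eq:pilot} in the dense case. In particular, it has $v_\mu(a,b)\ge-R_r$.

If two centers satisfy this last inequality, then $v_\mu\ge-R_r-2\sqrt d\,\delta$ on the product of their cells. By Lemma~\ref{lem:scarce} and \eqref{eq:R}, the expected number of such pairs in $\mathcal P_r$ is at most
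$$Cq^2N^2r^{(d+1)/2}R_r^{(d-1)/2}\le CL_r^{d-1}F_r.$$
By Markov's inequality and $\sum_rL_r^{-2}\le C$, a large $C_2$ makes it likely that (b) never occurs. Finally, $p_r(V_{ab})\le1$ on $\mathcal E_r$, so \eqref{eq:conc} rules out (c).

\emph{The case $\Delta(g)\ge K\delta$.} Take $t$, $r$ and the pairs supplied by Lemma~\ref{lem:birthday}. In the dense case, such a pair has $g(U_a)>\phi_0(U_a)-3s$, since otherwise $v_g(U_a,U_b)\le v_{\phi_0}(U_a,U_b)\le0$. Hence $f(U_a)\ge g(U_a)$, and likewise $f(U_b)\le g(U_b)$. Also, $v_{\phi_0}(a,b)\ge-6s-2\sqrt d\,\delta\ge-8s$. In both the dense and the sparse case, therefore,
$$V_{ab}\ge v_f(U_a,U_b)-2\sqrt d\,\delta\ge t/2,$$
and the pair belongs to $\mathcal E_r$ by \eqref{eq:good}.

If $t>4H_r$, then (a) occurs. Otherwise $cK\delta\le t\le CL_r^{d+2}\delta$, so $L_r\ge cK^{1/(d+2)}$, which exceeds $L_0$ for large $K$. There are then at least $c\overline F_rL_r^{-2d-6}$ of these pairs. By \eqref{eq:R} and \eqref{eq:growth}, each of them satisfies
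$$p_r(V_{ab})\ge\tfrac14\exp\Big(c\min\Big\{\frac{L_r}{\log L_r},\sqrt K\log L_r\Big\}\Big)\ge L_r^{2d+7}$$
for large $K$. The remaining terms are nonnegative, so $\sum_{\mathcal E_r}p_r(V_{ab})\ge4\overline F_r$. By \eqref{eq:conc}, it is likely that one of (a), (b) and (c) occurs.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Reject when any check fails. If $\mu\in M_1$, all checks likely pass. Suppose $\Delta(\mu)\ge3K\delta$, and condition on the reserved data. Since $\Delta(f)\le\|f-g\|_1+\Delta(g)$, one of $\Delta(\mu)-\Delta(f)$, $\|f-g\|_1$ and $\Delta(g)$ is at least $K\delta$. By Lemma~\ref{lem:osc}, \ref{lem:pilot} or \ref{lem:pairs}, the test likely rejects. Hence $\rho^\star\le3K\delta\le6K\orho$.
\end{proof}

\section{Lower Bound Proofs}

In this section $\sigma\equiv\osig$, and we use the standard two-prior argument. Take two priors on functions bounded by $u$. Suppose the first is supported on $M_1$, the second gives $\{\Delta\ge\rho\}$ probability at least $1-\epsilon$, and the two laws of the data are within $\epsilon$ in total variation. Then the worst-case errors of any test sum to at least $1-2\epsilon$. So $\rho^\star\ge\rho$ when $\epsilon<1/2-\alpha$.

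Distances are bounded by pairing points. If $S$ and $S+z$ are disjoint subsets of $\X$ and $|\mu(x+z)-\mu(x)|\ge|z|+\gamma$ on $S$, then
\begin{equation}\label{eq:pairing}
\int_{S\cup(S+z)}|\mu-\phi|\,d\pi\ge\gamma\,\pi(S)\quad\text{for all }\phi\in M_1.
\end{equation}

\begin{lemma}\label{lem:rough}
$\rho^\star\ge c\,(k^{-1}+k^{-1/4}n^{-1/2})$.
\end{lemma}
\begin{proof}
Cut $\X$ into equal thin slabs perpendicular to the first axis. On a fraction $p$ of them, let $\mu$ equal $A$ on one half-slab and $-A$ on the other. Let $\mu=0$ elsewhere. For thin enough slabs, \eqref{eq:pairing} gives $\Delta(\mu)\ge pA/2$. We compare $\mu$ with the zero function.

First take $A=u$ and $p$ of order $c/k$. The design misses the support of $\mu$ with probability at least $1-kp$. This gives the first term.

Next take $p=1$ and $A=ck^{-1/4}n^{-1/2}$, with an independent random sign on each slab. As the slabs become thin, the design covariates lie in distinct slabs with probability tending to one. For such a design, the chi-squared divergence from the law under $\mu=0$ is
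$$\cosh(nA^2/\osig^2)^k-1\le\exp\big(kn^2A^4/(2\osig^4)\big)-1.$$
This is small when $c$ is small.
\end{proof}

The next lemma is essentially due to Juditsky and Nemirovski \cite{jn}. We include its short proof.

\begin{lemma}\label{lem:moments}
Matching Moments: For each $m\ge1$, there are random variables $\Theta_0\in[-1,1]$ and $\Theta_1\in[-1,2]$ with $\Prob(\Theta_1=1+m^{-2})\ge1/3$ and the following property. If $\gamma^2\le m/44$, the mixtures $N(\gamma\Theta_0,1)$ and $N(\gamma\Theta_1,1)$ are within $2^{-m}$ in total variation.
\end{lemma}
\begin{proof}
Every polynomial $p$ of degree at most $m$ satisfies $|p(1+m^{-2})|\le T_m(1+m^{-2})\max_{[-1,1]}|p|$, and $T_m(1+m^{-2})\le\cosh\sqrt2<3$. By Hahn--Banach, evaluation at $1+m^{-2}$ is represented on these polynomials by a signed measure $\omega_+-\omega_-$ on $[-1,1]$ of total variation at most $3$. Thus $\omega_+$ has the same moments of orders $0,\ldots,m$ as $\omega_-$ plus a unit mass at $1+m^{-2}$. Normalizing these two measures gives the laws of $\Theta_0$ and $\Theta_1$.

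The density of $N(t,1)$ relative to $N(0,1)$ is $\sum_jt^j\mathrm{He}_j/j!$, where the Hermite polynomials satisfy $\E|\mathrm{He}_j|\le\sqrt{j!}$. The terms with $j\le m$ cancel. The total variation distance is therefore at most
$$\sum_{j>m}\frac{(2|\gamma|)^j}{\sqrt{j!}}\le\sum_{j>m}\big(2|\gamma|\sqrt{e/j}\big)^j\le2^{-m}.$$
\end{proof}

Matching moments alone would lose a logarithm at the optimal allocation, because small errors accumulate over many isolated covariates. We avoid this by making the distributions of $\mu(x)$ under the two priors exactly equal at every $x$.

\begin{lemma}\label{lem:lower}
$\rho^\star\ge c\,(k^{-2/d}+hL^{-2})$.
\end{lemma}
\begin{proof}
\emph{The priors.} Divide $\X$ into cells of small side $w$, and let $D(x)$ be the distance from $x$ to the boundary of its cell. Independently on each cell, set
$$\mu(x)=\zeta\min\{D(x),w/4\}+\Theta\,(D(x)-w/4)_+.$$
Here $\zeta$ is $N(0,44/m)$ conditioned on $[-1,1]$. The variable $\Theta$ is an independent copy of $\Theta_0$ under the first prior and of $\Theta_1$ under the second. Both priors have $|\mu|\le w\le u$, and the first is supported on $M_1$.

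In a cell with $\Theta=1+m^{-2}$, apply \eqref{eq:pairing} in local coordinates with
$$S=[w/4,5w/16)\times[3w/8,5w/8]^{d-1},\qquad z=(w/16,0,\ldots,0).$$
The cell contributes at least $cw^{d+1}m^{-2}$ to $\Delta$. For small $w$, at least a quarter of the cells are of this type with probability close to one under the second prior. On that event, $\Delta\ge cwm^{-2}$.

\emph{Equalizing the marginals.} If $D(x)\le w/4$, then $\mu(x)$ has the same law under both priors. Otherwise $4\mu(x)/w=\zeta+\beta\Theta$ with $0<\beta\le1$. Let $f_{0,x}$ and $f_{1,x}$ be the two densities of $\mu(x)$. Conditioning $\zeta$ changes its law by at most $2e^{-m/88}$ in total variation. By Lemma~\ref{lem:moments}, the two laws of $\mu(x)$ are therefore within $\epsilon_m=5e^{-m/88}$.

Modify the second prior using two further independent uniform variables $U,U'$ per cell. Keep the value $\mu(x)$ if $Uf_{1,x}(\mu(x))\le f_{0,x}(\mu(x))$. Otherwise replace it by the $U'$-quantile of the density proportional to $(f_{0,x}-f_{1,x})_+$. The new function is Borel and bounded by $w$, and its value at $x$ has density exactly $f_{0,x}$. Each value changes with probability at most $\epsilon_m$, so the expected change in $L^1$ is at most $2w\epsilon_m$. For large $m$, Markov's inequality shows that $\Delta\ge cwm^{-2}$ still holds with probability close to one.

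\emph{Total variation.} Condition on the design. The data from different cells are independent, and a cell with at most one covariate has the same law under both priors. Consider a cell with $j$ covariates, where
$$2\le j\le j_0:=\frac{m\osig^2}{3nw^2}.$$
Before the modification, and given $\zeta$, its data reduce by sufficiency to $N(\gamma\Theta,1)$ with $\gamma^2\le njw^2/(16\osig^2)\le m/44$. After the modification, its two laws are thus within $2^{-m}+j\epsilon_m\le2j(j-1)\epsilon_m$.

The expected number of cells with at least $j\ge2$ covariates is at most $k^2w^d(kw^d)^{j-2}/(j-2)!$. If $j_0\ge4$ and $2ekw^d\le j_0$, averaging over the design therefore bounds the total variation distance by
\begin{equation}\label{eq:tv}
k^2w^d\left[2\epsilon_m+\Big(\frac{2ekw^d}{j_0}\Big)^{j_0/2}\right].
\end{equation}
Without these conditions, the distance is still at most $k^2w^d$, which bounds the probability that some cell contains two covariates.

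\emph{Choice of parameters.} Let $\eta$ be a small constant. First take $m$ to be a large constant and $w\in[\eta k^{-2/d}/2,\eta k^{-2/d}]$. The distance is at most $\eta^d$, so $\rho^\star\ge ck^{-2/d}$.

Next take $m=\lceil KL\rceil$ with $K$ large, and $w\in[\eta h/2,\eta h]$. This $w$ is small because $h\le C$. Since $nh^2\le L$, we have $k^2w^d\le k\nu L^{d/2}\le e^{(d+1)L}$ and $j_0\ge c/\eta^2\ge4$. The first term of \eqref{eq:tv} is then small for large $K$. In both the dense and the sparse case,
$$nh^2\le\ell,\qquad\frac{knh^{d+2}}{L}\le e^{1-\ell}\ell^{(d+2)/2}\le Ce^{-\ell/2}.$$
For small $\eta$, it follows that $j_0\ge cL/(\eta^2\ell)$ and $2ekw^d/j_0\le e^{-\ell/2}$, with $c$ independent of $\eta$. The second term of \eqref{eq:tv} is at most $\exp((d+1)L-cL/\eta^2)$, which is also small. Hence $\rho^\star\ge cwm^{-2}\ge chL^{-2}$.
\end{proof}

Lemmas~\ref{lem:rough} and \ref{lem:lower} together prove the lower bound in Theorem~\ref{thm:main}.

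\section{Budget and Confidence Bound Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
For $d\ge2$, \eqref{eq:h} gives $\orho\le C(n^{-1/2}+k^{-2/d})$. So the stated allocations attain the order $B^{-2/(d+4)}$.

A dense design with $kn\le B$ has $\urho\ge cB^{-1/(d+2)}(\log B)^{-2}$, which is of larger order. For a sparse design, put $y=k\nu=k^2n^{-d/2}$. Then
$$\urho\ge k^{-2/d}+n^{-1/2}L^{-2}=(kn)^{-2/(d+4)}\left(y^{-4/(d(d+4))}+\frac{y^{1/(d+4)}}{(3+\log(1+y))^2}\right).$$
The last factor is bounded away from zero, and it tends to infinity as $y\to0$ or $y\to\infty$. This proves the lower bound. It also shows that the optimal order requires $kn\asymp B$ and $y\asymp1$, which determine the orders of $k$ and $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Let $\eta\le\min(1,u)$ be a small constant. If $\nu\ge\eta^{d+1}$, then $h\ge c(kn)^{-1/(d+2)}$. Since \eqref{eq:disc} has level $\alpha$, Theorem~\ref{thm:main} gives the claim.

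Otherwise, put $A=\eta(k\sqrt n)^{-1/(d+1)}=\eta n^{-1/2}\nu^{-1/(d+1)}$. Then $n^{-1/2}\le A\le u$ and $A\ge\eta B^{-1/(d+2)}$. Let $\sigma\equiv\osig$, and let $\mu$ alternate between $A$ and $-A$ on thin slabs, so that $\Delta(\mu)\ge A/2$.

Set $\phi(X_i)=\hat\mu_i$ if no other design covariate lies within $2|\hat\mu_i|$ of $X_i$, and set $\phi(X_i)=0$ otherwise. These values satisfy the Lipschitz inequalities, so they extend to a function in $M_1$. Given $X_i$ and its replications, the second case has probability at most $Ck|\hat\mu_i|^d$. Also, $\hat\sigma_i$ is independent of $\hat\mu_i$, and $\E(1/\hat\sigma_i)\le C$ for $n\ge4$. The expected discrepancy of $\phi$ is therefore at most
$$Ck^2\sqrt n\;\E|\hat\mu_1|^{d+1}\le Ck^2\sqrt n\,A^{d+1}=C\eta^{d+1}k,$$
with $C$ independent of $\eta$.

The $t$ densities are uniformly bounded, so $\Prob(|t_{n-1}|\le c)\le1/8$ for some $c$. By Markov's inequality, at least half of $k$ such variables exceed $c$ with probability at least $3/4$. Thus $D_\alpha\ge ck/2$. The power is at most $C\eta^{d+1}$, which is less than $1/2$ for small $\eta$.
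\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conf}]
Recall that the floor is normalized to $1$. If \eqref{eq:conf} holds, then rejecting when $\hat\lambda>1$ tests $M_1$ against $\{\Delta>\rho\}$ with both errors at most $\alpha$. Theorem~\ref{thm:main} gives $\rho\ge c\urho$.

For the construction, we may assume that $k$ is large, since otherwise $\hat\lambda=1$ suffices. Let $I=k^2$ and $\lambda_i=1+i/k$ for $0\le i\le I$. Dividing the replications by $\lambda_i\ge1$ preserves the assumptions. Split the design into $G=\lceil C\log\log k\rceil$ groups. Apply the test of Theorem~\ref{thm:main}, with errors $1/4$, to the rescaled data of each group, and take a majority vote. This tests $M_{\lambda_i}$ against $\{\Delta_{\lambda_i}\ge\lambda_i\rho'\}$, where $\rho'=C\orho(\lfloor k/G\rfloor,n)$, with errors at most $\alpha/(2\lceil\log_2I\rceil)$.

Replacing $k$ by $\lfloor k/G\rfloor$ changes $\nu$ and $L$ by factors of at most $CG$. We can write $\sqrt n\,h=\min\{\sqrt L,\Psi(\nu/L)\}$, where $\Psi(y)=y^{-1/(d+2)}$ for $y\ge1$ and $\Psi(y)=\sqrt{\log(e/y)}$ for $y<1$. Since $\log\Psi$ is Lipschitz in $\log y$, it follows that $\rho'\le CG^C\urho(k,n)$.

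Call an index $i$ \emph{valid} if $\lambda_i\ge\lambda^\star$, and \emph{far} if $\Delta_{\lambda_i}(\mu)\ge\lambda_i\rho'$. The valid indices form an upper interval and the far indices form a lower interval. The index $I$ is not far, because $\lambda_I\rho'>u$ when the constant in $\rho'$ is large.

Run bisection from the bracket $(0,I)$. A rejected midpoint becomes the left end, and an accepted midpoint becomes the right end. When the bracket is $(i,i+1)$, return $\hat\lambda=\lambda_i$. An error is the rejection of a valid index or the acceptance of a far index. Until the first error, the left end is zero or not valid, and the right end is not far. The first error therefore occurs in a bracket whose interior contains the smallest positive valid index or the largest far index. The bisection tree has at most $2\lceil\log_2I\rceil$ such brackets, and they are not random. So there is no error with probability at least $1-\alpha$.

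On that event, $\hat\lambda\le\max(\lambda^\star,1)$ and $\Delta_{\lambda_{i+1}}(\mu)\le\lambda_{i+1}\rho'$. Shrinking a function of $M_{\lambda_{i+1}}$ toward one of its values by the factor $\lambda_i/\lambda_{i+1}$ puts it in $M_{\lambda_i}$ and moves it by at most $\sqrt d/k$. Hence
$$\Delta_{\hat\lambda}(\mu)\le2\hat\lambda\rho'+\sqrt d/k\le C(\log\log k)^C\,\hat\lambda\,\urho(k,n).$$
\end{proof}

\end{document}
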